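# Beating Hypertree Width for Conjunctive Queries with Degree 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming FPT ≠ W[1], generalised hypertree width (ghw) determines which recursively enumerable classes of degree 2 hypergraphs admit tractable conjunctive query answering. We ask whether it also determines the exponent of the running time, and show that it does not. We construct degree 2 hypergraphs $H$ of unbounded width over which the answers to full conjunctive queries can be counted in time $f(H)\cdot N^{O(\mathrm{ghw}(H)/\sqrt{\log \mathrm{ghw}(H)})}$, where $N$ is the input size. We also determine how far ghw can exceed submodular width. For all sufficiently large $k$ and $r$, the largest ghw of a degree 2 hypergraph with rank at most $r$ and submodular width at most $k$ is $\Theta(k\min\{r,\sqrt{\log k}\})$. For degree at most $d\ge 2$ and unrestricted rank, it is $\Theta(dk\sqrt{\log k})$. Finally, the ratio of the two widths is unbounded on a dilution-closed class of degree 2 hypergraphs exactly if the class contains the duals of all cliques. Our results need no complexity assumptions.

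## 1 Introduction

The standard way to answer a conjunctive query (CQ) is to fix a tree decomposition, materialise its bags, and solve the resulting acyclic query. On inputs of size $N$ this takes time $N^{O(\mathrm{ghw})}$, where ghw is the generalised hypertree width of the query [GLS02]. An algorithm may also partition the data and use a different decomposition for each part. This leads to submodular width (subw), which is never larger than ghw and can be much smaller [Mar11, Mar13].

In two settings the additional freedom does not enlarge the tractable fragment. One is bounded arity [Gro07]. The other is degree 2, where every variable lies in at most two hyperedges. Lanzinger [Lan22] showed that degree 2 hypergraphs of large ghw *dilute* to large *jigsaws*, the duals of grids. He deduced that, assuming FPT ≠ W[1], a recursively enumerable class of such hypergraphs is tractable exactly if it has bounded ghw.

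For bounded arity, ghw and subw even agree up to a constant factor. Whether treewidth can be beaten in the exponent there is a well-known question of Marx [Mar10], and the expected answer is no. It is tempting to expect the same for degree 2, since jigsaws have arity 4. However, the largest jigsaw in a hypergraph may account for only a small part of its width. We therefore ask:

1. *Can degree 2 queries be answered with an exponent that is asymptotically smaller than their generalised hypertree width?*
2. *By how much can submodular width improve on ghw, and on which classes?*

**Contributions.** The answer to the first question is yes. For the second we give bounds that match up to constant factors.

> *For all sufficiently large $k$ and $r$, the largest generalised hypertree width of a degree 2 hypergraph with rank at most $r$ and submodular width at most $k$ is $\Theta(k\cdot\min\{r,\sqrt{\log k}\})$.*

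In more detail, we show the following.

1. We introduce *cube layouts*, which arrange a hypergraph along a hypercube. An $m$-dimensional layout saves a factor of order $m$ over brute force, both in submodular width and in the exponent of an explicit counting algorithm (Theorems 3.4 and 3.5).
2. We construct degree 2 hypergraphs with good cube layouts but no small separators. They give the lower bound in the statement above (Theorem 4.1), and a class over which full CQs can be counted in time $f(H)\cdot N^{O(\mathrm{ghw}/\sqrt{\log \mathrm{ghw}})}$ (Corollary 4.5).
3. On a dilution-closed class of degree 2 hypergraphs, $\mathrm{ghw}=O(\mathrm{subw})$ holds exactly if the class omits the dual of some clique (Theorem 4.6).
4. For all $d\ge2$ and $k\ge 96$, the largest ghw at degree at most $d$ and submodular width at most $k$ is $\Theta(dk\sqrt{\log k})$. The upper bound needs only bounds on adaptive width and incidence degeneracy (Theorems 5.1 and 5.2).

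Our optimality statements concern width parameters. We prove no lower bound on the running time of arbitrary algorithms.

**Related Work.** The closest results are two recent bounds of Lanzinger. The first is $\mathrm{subw}=\Omega(\mathrm{ghw}/\log\mathrm{ghw})$ for degree 2 and some more general classes [Lan26a]. The second is $\mathrm{fhw}=O(\mu\cdot\mathrm{adw}\log\mathrm{adw})$, where fhw is fractional hypertree width, adw is adaptive width and $\mu$ is the incidence degeneracy [Lan26b]. Theorem 5.1 replaces the logarithm by its square root, and fhw by the larger ghw.

We know of no earlier family of bounded degree on which ghw/subw is unbounded. Marx's examples with bounded subw and unbounded fhw [Mar11, Mar13] have unbounded degree. The separations in [BG26, LMS26] concern graphs, where these widths differ by constant factors at most.

Our upper bound combines the minimax argument of [Lan26b], threshold rounding and the use of degeneracy as in Korchemna et al. [KLS+24], and the structure theorem of Arora, Rao and Vazirani [ARV09]. That theorem was applied to vertex separators by Feige, Hajiaghayi and Lee [FHL08]. Lemma 3.3 telescopes submodularity along the cube in a way that resembles Csirmaz's argument for secret sharing [Csi15]. Splitting relations by degree is a standard technique [AYZ97, Mar13, ANS17].

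**Structure.** Section 2 fixes notation. Section 3 develops cube layouts, and Section 4 applies them to degree 2. Section 5 treats arbitrary degree and contains the upper bound. Section 6 lists open questions. Two standard arguments are given in the appendix.

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. For a weighting $y$ and a set $X$ we write $y(X)=\sum_{a\in X}y_a$.

**Graphs & Hypergraphs.** Hypergraphs are finite and non-empty, with no isolated vertices and no empty edges. The set of edges containing a vertex $v$ is $I_v$. The *degree* of $H$ is $\max_v|I_v|$, and "degree 2" means degree at most 2. The *rank* is the largest size of an edge. Paths and components refer to the primal graph. Note that an edge meets at most one component of $H-S$, for any vertex set $S$.

The *incidence degeneracy* $\mu(H)$ is the degeneracy of the bipartite incidence graph. It is at most the degree of $H$, and the incidence graph can be oriented with all out-degrees at most $\mu(H)$.

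The *dual* $G^*$ of a graph $G$ has vertex set $E(G)$ and, for each $u\in V(G)$, an edge $e_u$ consisting of the graph edges at $u$. It has degree 2, and its rank is the maximum degree of $G$.

A *dilution* [Lan22] is obtained by repeatedly deleting a vertex, deleting an edge that is properly contained in another, or replacing the edges in some $I_v$ by the single edge $\bigcup I_v\setminus\{v\}$.

**Width Parameters.** Let $\rho(X)$ and $\rho^*(X)$ be the integral and fractional edge cover numbers of $X\subseteq V(H)$. For a set function $b$, the *$b$-width* of $H$ is the minimum, over all tree decompositions, of the largest value of $b$ on a bag. Then ghw is the $\rho$-width and fhw is the $\rho^*$-width.

Call $b$ *admissible* if it is monotone and submodular, $b(\emptyset)=0$, and $b(e)\le1$ for every edge $e$. The *submodular width* subw is the supremum of the $b$-widths over all admissible $b$. The *adaptive width* adw is the supremum over the modular admissible $b$. Every admissible $b$ satisfies $b(X)\le\rho^*(X)$, and $1\le \mathrm{adw}\le\mathrm{subw}\le\mathrm{fhw}\le\mathrm{ghw}$ [Mar13]. For degree $d$ and rank $r$ we also have

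$$\mathrm{ghw}\le d\cdot\mathrm{fhw}\qquad\text{and}\qquad \mathrm{ghw}\le r\cdot\mathrm{adw}.\tag{1}$$

For the first inequality, keep the edges of weight at least $1/d$ in a fractional cover. For the second, use $b(X)=|X|/r$ and $\rho(X)\le|X|$.

A vertex set $B$ is *balanced* for $F\subseteq E(H)$ if every component of $H-B$ meets at most $|F|/2$ edges of $F$. Every tree decomposition has a bag that is balanced for $F$: assign each edge of $F$ to a node whose bag contains it, and take a weighted centroid of the tree.

**Conjunctive Queries.** A CQ is *full* if it has no quantified variables. The problem #CQ asks for the number $|q(D)|$ of answers to a full CQ $q$ over a database $D$, with relations given as lists of tuples. We write $N$ for the total input size and $H$ for the hypergraph of $q$.

We use three known results.

**Proposition 2.1** ([AGM13, GM14]). *If $\rho^*(U)\le\lambda$, then the join of the projections of all atoms onto $U$ has at most $N^\lambda$ tuples and can be computed in time $N^{\lambda+O(1)}$.*

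**Proposition 2.2** (see [HLW06]). *There are constants $\Delta_0$ and $0<\eta\le1$ such that, for every $n$, some $n$-vertex graph of maximum degree at most $\Delta_0$ has the following property. Every set $A$ of at most $n/2$ vertices has at least $\eta|A|$ neighbours outside $A$.*

**Proposition 2.3** ([ARV09, Theorem 1]). *There are constants $\beta,\gamma_0>0$ with the following property. Let $u_1,\dots,u_n$ be unit vectors whose squared distances satisfy the triangle inequality, and suppose that $\sum_{i<j}\|u_i-u_j\|^2\ge n^2/4$. Then there are $I,J\subseteq[n]$, each of size at least $\gamma_0n$, such that $\|u_i-u_j\|^2\ge 2\beta/\sqrt{\log n}$ for all $i\in I$ and $j\in J$.*

## 3 Cube Layouts

A hypercube can be cut in half along any of its $m$ coordinates. In this section we show that no admissible function can make all of these cuts expensive at once.

**Definition 3.1.** A *cube layout* of $H$ of dimension $m\ge1$ is a family $(U_x)_{x\in\{0,1\}^m}$ of subsets of $V(H)$ such that

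1. every edge of $H$ is contained in some $U_x$, and
2. for every vertex $v$, the set $\{x\mid v\in U_x\}$ consists of one point or of two adjacent points of the cube.

Its *load* is $\max_x\rho^*(U_x)$.

**Example 3.2.** The dual of the $m$-dimensional hypercube graph has a layout of load 1, given by $U_x=e_x$. For $m=2$ it is the $2\times2$-jigsaw, that is, the 4-cycle query.

Fix a layout. For a subcube $C$, let $U(C)=\bigcup_{x\in C}U_x$. For a free coordinate $j$ of $C$, let $W_j(C)$ be the union of the sets $U_x\cap U_{x'}$ over all $x,x'\in C$ that differ exactly in coordinate $j$.

**Lemma 3.3.** *For every admissible $b$ and every subcube $C$,*

$$b(U(C))+\sum_{j\text{ free in }C}b(W_j(C))\le\sum_{x\in C}b(U_x).$$

*Proof.* We use induction on the dimension of $C$. For a single point both sides are equal. Otherwise split $C$ into halves $C_0,C_1$ along a free coordinate $i$. By condition 2 we have $U(C_0)\cap U(C_1)=W_i(C)$, so submodularity gives

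$$b(U(C))+b(W_i(C))\le b(U(C_0))+b(U(C_1)).$$

For every other free coordinate $j$ we have $W_j(C)=W_j(C_0)\cup W_j(C_1)$, and hence $b(W_j(C))\le b(W_j(C_0))+b(W_j(C_1))$. Add these inequalities and apply the induction hypothesis to both halves. ∎

**Theorem 3.4.** *If $H$ has a cube layout of dimension $m$ and load $\lambda$, then $\mathrm{subw}(H)\le3\lambda2^m/m$.*

*Proof.* Let $b$ be admissible, so that $b(U_x)\le\lambda$ for all $x$. By Lemma 3.3, every subcube $C$ of dimension $i\ge1$ has a free coordinate $j$ with $b(W_j(C))\le\lambda2^i/i$. Call $W_j(C)$ the *chosen set* of $C$.

Starting from the whole cube, split each subcube along this coordinate until only points remain. This yields a binary tree. The bag of a node is the union of the chosen sets of the node and its ancestors. To the bag of a leaf $x$ we add $U_x$.

Every edge of $H$ lies in a leaf bag. A vertex that lies in only one set $U_x$ occurs only at the leaf $x$. A vertex in $U_x\cap U_{x'}$ with $x\ne x'$ belongs to exactly one chosen set, namely that of the node where $x$ and $x'$ are separated. It therefore occurs exactly in the subtree rooted at that node. So we have a tree decomposition, and its $b$-width is at most

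$$\lambda\Big(1+\sum_{i=1}^m 2^i/i\Big)\le 3\lambda 2^m/m.$$

The last inequality is checked directly for $m\le3$ and follows by induction for $m\ge4$. ∎

Together with Marx's algorithm [Mar13], this gives a fast decision procedure. That algorithm does not count answers, so we give a direct one. In each direction of the cube, either there are few possible values on the cut, or joining across the cut shrinks the instance.

**Theorem 3.5.** *Given a cube layout of $H$ of dimension $m$ and load $\lambda$, #CQ can be solved in time $f(H,m)\cdot N^{16\lambda2^m/m+O(1)}$ for a computable function $f$.*

*Proof.* Use Proposition 2.1 to compute a relation $R_x$ on each $U_x$, of size at most $L=N^\lambda$. By condition 1, the join of these relations is $q(D)$. Call a family of relations whose attribute sets satisfy condition 2 a *cube instance*.

We show by induction on $m$ that the size of the join of an $m$-dimensional cube instance, with relations of size at most $L$, can be computed in time $\tilde O(L^{16\cdot2^m/m})$. Here $\tilde O$ hides factors $g\cdot(\log L)^g$, where $g$ depends only on $H$ and $m$. Such factors are at most $f(H,m)\cdot N$.

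For $m\le16$ we try all $L^{2^m}$ combinations of tuples. Let $m>16$, and put $J=\lfloor m/3\rfloor\ge m/4$ and $M=L^{4\cdot2^m/m}$. The algorithm branches in stages $j=1,2,\dots$. At the start of stage $j$, a branch holds a cube instance of dimension $m-j+1$ whose relations have size at most $L^{2^{j-1}}$. If one of them is empty, the branch returns 0.

*Splitting.* Pair the relations along the first coordinate as $R_{0y},R_{1y}$, for $y\in\{0,1\}^{m-j}$. Let $W_y$ be the set of attributes shared by the pair. Partition $R_{0y}$ into classes, where class $a$ contains the tuples whose $W_y$-value occurs in at least $2^a$ and fewer than $2^{a+1}$ tuples of $R_{0y}$.

Branch over all ways of choosing one non-empty class $R'_{0y}$ for every $y$. This partitions the join, so the results of the branches are added. Let $K_y$ be the number of $W_y$-values in $R'_{0y}$. If $R'_{0y}$ is class $a$, then $K_y2^a\le|R_{0y}|$ and $|R'_{0y}\bowtie R_{1y}|\le2^{a+1}|R_{1y}|$. Thus

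$$K_y\cdot|R'_{0y}\bowtie R_{1y}|\le2\,|R_{0y}|\,|R_{1y}|.\tag{2}$$

Put $K=\prod_yK_y$. There are two cases.

*Cutting.* If $K\le2^{2^m}M$, enumerate the $K$ candidate assignments to $\bigcup_yW_y$. The instances $(R'_{0y})_y$ and $(R_{1y})_y$ share no other attributes. For each assignment, restrict both instances to it, count their joins recursively, and multiply. Return the sum of these products.

*Merging.* Otherwise replace each pair by $R'_{0y}\bowtie R_{1y}$. The result is a cube instance of dimension $m-j$, which we pass to stage $j+1$.

Consider the product of the sizes of all relations in a branch. Initially it is at most $L^{2^m}\le M^J$. By (2), each merging step multiplies it by less than $1/M$. After $J$ merging steps some relation is therefore empty, so all splitting, cutting and merging happens at stages $j\le J$.

It follows that there are $\tilde O(1)$ branches, and all relations have size at most $L^{2^J}\le M$. A cut at stage $j$ makes $\tilde O(M)$ recursive calls. Since $m-j\ge2m/3$, each call takes time

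$$\tilde O\Big(\big(L^{2^{j-1}}\big)^{16\cdot2^{m-j}/(m-j)}\Big)=\tilde O\big(L^{8\cdot2^m/(m-j)}\big)\le\tilde O\big(L^{12\cdot2^m/m}\big).$$

The total time is $\tilde O(L^{16\cdot2^m/m})$. ∎

## 4 The Gap for Degree 2 CQs

We now turn to the main result.

**Theorem 4.1.** *There are constants $c,C,r_0>0$ such that the following holds for all $r\ge r_0$ and $k\ge96$.*

1. *Every degree 2 hypergraph with rank at most $r$ and $\mathrm{subw}\le k$ has $\mathrm{ghw}\le Ck\min\{r,\sqrt{\log k}\}$.*
2. *Some degree 2 hypergraph with rank at most $r$ and $\mathrm{subw}\le k$ has $\mathrm{ghw}\ge ck\min\{r,\sqrt{\log k}\}$.*

By (1), the theorem also holds with fhw in place of ghw.

### 4.1 Sparse Cubes with Large Separators

Balanced separators of the $m$-dimensional hypercube have size $\Omega(2^m/\sqrt m)$ [Har66]. Example 3.2 thus already has a gap of order $\sqrt m$, but its rank is $m$. To obtain the same gap with rank $O(\sqrt m)$, we replace each point of the cube by an expander and distribute the $m$ directions over its vertices, much as in cube-connected cycles [PV81]. No set of directions may be concentrated on few vertices, and an affine plane ensures this.

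Let $p$ be a prime, $T\ge1$ an integer, and $m=p^2$. Identify the $m$ coordinates of the cube with the points of $\mathbb F_p^2$. Let $\mathcal L$ be the set of the $p^2$ non-vertical lines. Each line has $p$ points, each point lies on $p$ lines of $\mathcal L$, and two distinct points share at most one line. Let $X$ be a graph as in Proposition 2.2 on the vertex set $\mathcal L\times[T]$.

**Definition 4.2.** The graph $G_{p,T}$ has vertex set $\{0,1\}^m\times\mathcal L\times[T]$. For each $x$, the *fibre* $\{x\}\times\mathcal L\times[T]$ induces a copy of $X$. In addition, $(x,\ell,t)$ is adjacent to $(x^i,\ell,t)$ for every point $i\in\ell$, where $x^i$ is $x$ with coordinate $i$ flipped.

This graph is connected, has $n=2^mp^2T$ vertices, and has maximum degree at most $p+\Delta_0$.

To bound its separators we use the robust form of Talagrand's isoperimetric inequality [Tal93], due to Khot, Minzer and Safra [KMS18]. Appendix A contains a short proof by the standard semigroup method.

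**Proposition 4.3.** *Let $\varphi\colon\{0,1\}^m\to\{-1,1\}$. Charge every cube edge whose ends have different values to one of its ends, and let $s(x)$ be the number of edges charged to $x$. Then, for uniformly random $x$, we have $\mathbb E\sqrt{s(x)}\ge\mathrm{Var}(\varphi)/\pi$.*

**Lemma 4.4.** *There is a constant $0<c_1\le 1/6$, independent of $p$ and $T$, such that $|Z|\ge c_1n/p$ whenever every component of $G_{p,T}-Z$ has at most $2n/3$ vertices.*

*Proof.* Put $\kappa=4/\eta$. We first show that every $Y\subseteq V(X)$ has a superset $Y'$ with $|Y'|\le\kappa|Y|$ such that $V(X)\setminus Y'$ lies within one component of $X-Y$.

If some component contains more than half of $V(X)$, then the other components have at most $|Y|/\eta$ vertices in total, and we add them to $Y$. Otherwise, either $|Y|\ge|V(X)|/2$, or some union of components has size between $|V(X)|/4$ and $|V(X)|/2$. In both cases $|Y|\ge\eta|V(X)|/4$, and we take $Y'=V(X)$.

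Apply this in every fibre to obtain $Z'\supseteq Z$ with $|Z'|\le\kappa|Z|$. It suffices to show that $|Z'|\ge n/(32\pi p)$, so we may assume $|Z'|\le n/12$.

*From the separator to a cut of the cube.* Partition the points of the cube into classes. A point whose fibre is contained in $Z'$ forms a class of its own. Two other points are in the same class if their fibres, with $Z'$ removed, lie in the same component of $G_{p,T}-Z$. Every class contains at most a fraction $2/3+1/12=3/4$ of the points.

Give the classes independent random signs, and let $\varphi(x)$ be the sign of the class of $x$. The expectation of $(\mathbb E_x\varphi(x))^2$ is the sum of the squared class fractions, which is at most $3/4$. Fix signs with $\mathrm{Var}(\varphi)\ge1/4$.

*Charging.* Suppose $\varphi(x)\ne\varphi(x^i)$. For each of the $pT$ pairs $(\ell,t)$ with $i\in\ell$, one of $(x,\ell,t)$ and $(x^i,\ell,t)$ is in $Z'$, since otherwise $x$ and $x^i$ would be in the same class. Charge the cube edge to an end whose fibre contains at least $pT/2$ of these elements of $Z'$.

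Fix $x$, and choose $u=\min\{s(x),\lceil p/2\rceil\}$ of the directions charged to it. Each of them accounts for at least $pT/2$ elements of $Z'$ in the fibre of $x$. Two directions share at most one line, and hence at most $T$ such elements. The number of elements of $Z'$ in the fibre is therefore at least

$$\frac{upT}{2}-\binom u2T\ \ge\ \frac{upT}{4}\ \ge\ \frac{pT}{8}\sqrt{s(x)}.$$

The first step uses $u-1\le p/2$, and the second uses $s(x)\le p^2$. Summing over $x$ and applying Proposition 4.3 gives $|Z'|\ge2^mpT/(32\pi)=n/(32\pi p)$. ∎

### 4.2 From Separators to the Gap

Let $H_{p,T}$ be the dual of $G_{p,T}$, and put $w=2^{p^2}T=n/p^2$. We claim that

$$\mathrm{subw}(H_{p,T})\le3w\qquad\text{and}\qquad\mathrm{ghw}(H_{p,T})\ge c_1pw.\tag{3}$$

For the first bound, let $U_x$ be the union of the edges $e_u$ with $u$ in the fibre of $x$. This is a cube layout of dimension $p^2$ and load at most $p^2T$, so Theorem 3.4 applies.

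For the second, take a bag that is balanced for the set of all edges in an optimal decomposition. It is covered by edges $e_u$, $u\in Z$, with $|Z|\le\mathrm{ghw}(H_{p,T})$. Consider a component of $G_{p,T}-Z$ with at least two vertices. Its graph edges avoid the bag, form a connected set in $H_{p,T}$, and meet $e_u$ for every vertex $u$ of the component. The component therefore has at most $n/2$ vertices, and Lemma 4.4 gives $|Z|\ge c_1pw$.

*Proof of Theorem 4.1.* Statement 1 follows from (1) and Theorem 5.1 below.

For statement 2, let $r_0=\Delta_0+2$ and

$$p_0=\big\lfloor\min\{r-\Delta_0,\sqrt{\log(k/6)}\}\big\rfloor\ge2.$$

Choose a prime $p$ with $p_0/2\le p\le p_0$, and put $T=\lfloor k/(6\cdot2^{p^2})\rfloor\ge1$. Then $k/12\le w\le k/6$ and $p=\Omega(\min\{r,\sqrt{\log k}\})$. The rank of $H_{p,T}$ is at most $r$, and (3) gives the claim. ∎

### 4.3 Counting

**Corollary 4.5.** *There is a decidable class of degree 2 hypergraphs with unbounded ghw over which #CQ can be solved in time*

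$$f(H)\cdot N^{O(\mathrm{ghw}(H)/\sqrt{\log\mathrm{ghw}(H)})}$$

*for a computable function $f$.*

*Proof.* Take the hypergraphs $H_{p,1}$ for all primes $p$, each built from the lexicographically first suitable graph $X$. With the layout above, Theorem 3.5 gives the exponent $16w+O(1)$. By (3), this is $O(\mathrm{ghw}(H)/p)$. Since $\mathrm{ghw}(H)\le n=2^{p^2}p^2$, we have $\log \mathrm{ghw}(H)\le2p^2$. ∎

### 4.4 Classes Closed Under Dilution

The gap cannot occur in the absence of rich dilutions. We use two facts from [Lan22] about a degree 2 hypergraph $H$ and the graph $G$ on $E(H)$ in which intersecting edges are adjacent. First, $\mathrm{ghw}(H)\le\mathrm{tw}(G)+1$. Second, $H$ dilutes to the dual of every connected minor of $G$ with at least three vertices.

**Theorem 4.6.** *Let $\mathcal H$ be a class of degree 2 hypergraphs that is closed under dilution. Then ghw/subw is bounded on $\mathcal H$ if and only if $K_h^*\notin\mathcal H$ for some $h\ge3$.*

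*Proof.* If $\mathcal H$ contains every $K_h^*$, then by the second fact it contains every $H_{p,T}$. The ratio is then unbounded by (3).

Now suppose $K_h^*\notin\mathcal H$, and let $H\in\mathcal H$. By the second fact, $G$ has no $K_h$ minor. By the theorem of Demaine and Hajiaghayi [DH08], such a graph has a grid minor of side length $\Omega_h(\mathrm{tw}(G))$. Since $\mathrm{subw}(H)\geq 1$, we may assume that $\mathrm{tw}(G)$ is large. Then $G$ contains a subdivided wall $G'$, of maximum degree 3, with $\mathrm{tw}(G')=\Omega_h(\mathrm{tw}(G))$.

For each edge $\{e,e'\}$ of $G'$, give one vertex of $e\cap e'$ the weight $1/3$. As $H$ has degree 2, these vertices are distinct and the weighting is admissible.

In any tree decomposition of $H$, replace each weighted vertex by the two ends of its edge in $G'$, and drop all other vertices. The result is a tree decomposition of $G'$, because the weighted vertices in one edge of $H$ share a bag. Some original bag thus has weight at least $(\mathrm{tw}(G')+1)/6$. By the first fact, $\mathrm{subw}(H)=\Omega_h(\mathrm{ghw}(H))$. ∎

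## 5 On Arbitrary Degree

It remains to show that the factor $\sqrt{\log k}$ cannot be exceeded. We prove this for every degree, with the optimal dependence on the degree.

**Theorem 5.1.** *There is a constant $C$ such that $\mathrm{ghw}(H)\le C\mu(H)\,k\sqrt{\log k}$ for every hypergraph $H$ and every $k\ge\max\{2,\mathrm{adw}(H)\}$.*

**Theorem 5.2.** *There is a constant $c>0$ such that, for all $d\ge2$ and $k\ge96$, some hypergraph with degree at most $d$ and $\mathrm{subw}\le k$ has $\mathrm{ghw}\ge cdk\sqrt{\log k}$.*

### 5.1 The Upper Bound

Theorem 5.1 follows from the next lemma by the usual recursion, which is given in Appendix B. The argument of [Lan26b] passes to fractional separators. We keep a distribution over integral separators, because the metric it induces satisfies the hypothesis of Proposition 2.3.

**Lemma 5.3.** *There are constants $C',\gamma>0$ with the following property. Let $k\ge\max\{2,\mathrm{adw}(H)\}$ and $F\subseteq E(H)$. Then there is a set $S$ with $\rho(S)\le C'\mu(H)k\sqrt{\log k}$ such that every component of $H-S$ meets at most $(1-\gamma)|F|$ edges of $F$.*

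*Proof.* Write $t=|F|$, $\mu=\mu(H)$ and $E=E(H)$. If $t\le1$, take $S=\bigcup F$. So let $t\ge2$.

Put $\gamma=\min\{0.1,\,0.8\gamma_0\}$ and $\varepsilon=\varepsilon_0/\sqrt{\log k}$. Here $\varepsilon_0\le1/80$ is a positive constant small enough that $9\varepsilon_0\sqrt{2+\log(20/\varepsilon_0)}\le\beta$. We will find $S$ with $\rho(S)\le4\mu k/\varepsilon$.

*Step 1: a random separator.* For every modular admissible $b$, some set $B$ that is balanced for $F$ has $b(B)\le k$. These functions $b$ form a compact polytope. By the minimax theorem, there is a random balanced set $B$ with $\mathbb E\,b(B)\le k$ for all of them simultaneously.

Let $a_v=\Pr[v\in B]$. By linear programming duality, there is $y\colon E\to\mathbb R_{\ge0}$ with

$$y(E)\le k\qquad\text{and}\qquad a_v\le y(I_v)\ \text{ for all }v.$$

Let $o(v)$ be an edge of $I_v$ of maximum $y$-weight. Orient the incidence graph with out-degrees at most $\mu$. Let $y^-_v$ be the total weight of the edges directed towards $v$. Then $y(I_v)\le\mu y_{o(v)}+y^-_v$ and $\sum_vy^-_v\le\mu k$. The weights $z_e=\mu y_e+\sum_{v:\,o(v)=e}y^-_v$ therefore satisfy

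$$z(E)\le2\mu k\qquad\text{and}\qquad a_v\le z_{o(v)}\ \text{ for all }v.\tag{4}$$

*Step 2: a metric on the edges.* Call two edges *$B$-equivalent* if they are equal or meet the same component of $H-B$. Let $\delta(e,e')$ be the probability that $e$ and $e'$ are not $B$-equivalent. This is a pseudometric, bounded by 1, and

$$\delta(e,e')\le a_v\ \text{ if }v\in e\cap e',\qquad\qquad\sum_{e'\in F}\delta(e,e')\ge t/2\ \text{ for all }e\in E.\tag{5}$$

The first bound holds because the edges at $v$ are equivalent unless $v\in B$. The second holds because no equivalence class contains more than $t/2$ edges of $F$.

Define a unit vector $u_e$ with one coordinate for each pair of an outcome $B$ and a $B$-equivalence class. The entry is $\sqrt{\Pr[B]}$ if the class contains $e$, and 0 otherwise. Then $\|u_e-u_{e'}\|^2=2\delta(e,e')$.

*Step 3: a small net.* Applying Proposition 2.3 to $F$ itself would lose a factor $\sqrt{\log t}$. We first reduce to a number of points that depends only on $k$.

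Let $S_0=\{v\mid a_v>\varepsilon\}$. By (4), it is covered by the at most $2\mu k/\varepsilon$ edges with $z_e>\varepsilon$. If $S_0$ is not already the required set, then some component $K$ of $H-S_0$ meets all edges of a set $F'\subseteq F$ with $|F'|\ge0.9t$.

Let $Y\subseteq F'$ be a maximal set with pairwise distances greater than $4\varepsilon$. We claim that $|Y|\le2k/\varepsilon$. This is clear if $|Y|=1$. Otherwise, for each $e\in Y$, take a shortest path within $K$ from a vertex of $e$ to a vertex of another member of $Y$. By (5), the values $a_v$ on this path sum to more than $4\varepsilon$. Each is at most $\varepsilon$, so some initial segment has sum between $\varepsilon$ and $2\varepsilon$.

By (5) again, every edge that meets this segment is within distance $2\varepsilon$ of $e$. No edge contains three vertices of a shortest path, so these edges have total $y$-weight at least $\varepsilon/2$. For different $e\in Y$ these sets of edges are disjoint, and the claim follows from $y(E)\le k$.

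*Step 4: two distant sets.* Assign each edge of $F'$ to a *centre* in $Y$ within distance $4\varepsilon$. Divide the edges assigned to each centre into groups of size exactly $\sigma=\lceil t\varepsilon/(20k)\rceil$, discarding at most $\sigma-1$ of them. At most $0.1t$ edges are discarded in total, so the groups cover a set $F''$ with $|F''|\ge0.8t$. The number of groups is $\nu\le t/\sigma\le20k/\varepsilon$. Let $c_1,\dots,c_\nu$ be their centres, listed with repetitions.

By (5), the average distance from any $c_i$ to $F''$ is at least $0.3$. Its average distance to $c_1,\dots,c_\nu$ is thus at least $0.3-4\varepsilon\ge1/4$. Hence $\sum_{i<j}\|u_{c_i}-u_{c_j}\|^2\ge\nu^2/4$.

Proposition 2.3 gives two families of at least $\gamma_0\nu$ groups each, whose centres are at distance at least $\beta/\sqrt{\log\nu}$. Since $\log\nu\le(2+\log(20/\varepsilon_0))\log k$, this distance is at least $9\varepsilon$. The unions $A$ and $A'$ of the two families therefore have at least $\gamma t$ edges each, and $\delta(A,A')\ge\varepsilon$.

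*Step 5: rounding.* Let $g(e)=\delta(e,A)$, and choose $\theta\in[0,\varepsilon)$ uniformly at random. Call an edge *low* if $g(e)\le\theta$, and *high* otherwise. Let $S$ be the set of vertices that lie in both a low and a high edge.

The edges meeting any one component of $H-S$ are all low or all high. As all edges of $A$ are low and all edges of $A'$ are high, the component misses at least $\gamma t$ edges of $F$.

If $v\in S$, then (4) and (5) give $|g(o(v))-\theta|\le a_v\le z_{o(v)}$. So $S$ is covered by the edges $e$ with $|g(e)-\theta|\le z_e$. Their expected number is at most $2z(E)/\varepsilon\le4\mu k/\varepsilon$, and some $\theta$ achieves this bound. ∎

### 5.2 The Lower Bound

*Proof of Theorem 5.2.* Let $h=\lfloor d/2\rfloor$. Choose $p$ and $T$ as in the proof of Theorem 4.1, with no restriction from $r$. Then $p=\Omega(\sqrt{\log k})$ and $k/12\le w\le k/6$. Write $G=G_{p,T}$.

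Define $H$ with edges $e_{u,i}$ for $u\in V(G)$ and $i\in[2h-1]$. For every edge $uv$ of $G$ and every pair $A_u,A_v$ of $h$-element subsets of $[2h-1]$, there is one vertex of $H$. It lies in $e_{u,i}$ for $i\in A_u$ and in $e_{v,j}$ for $j\in A_v$. So $H$ has degree $2h\le d$.

The set $\bigcup_ie_{u,i}$ has fractional cover number at most 2, as witnessed by the weight $1/h$ on each of these edges. Grouping edges by fibres thus gives a cube layout of load at most $2p^2T$. By Theorem 3.4, $\mathrm{subw}(H)\le6w\le k$.

In an optimal decomposition, take a bag $B$ that is balanced for $E(H)$. Let $\mathcal C$ be a cover of $B$ by at most $\mathrm{ghw}(H)$ edges. We show that $|\mathcal C|\ge c_1hn/p=c_1hpw$, which proves the theorem. We may assume $|\mathcal C|\le hn/6$.

Let $Z$ be the set of all $u$ for which at least $h$ of the edges $e_{u,i}$ are in $\mathcal C$, so that $|\mathcal C|\ge h|Z|$. Every $u\notin Z$ has at least $h$ edges $e_{u,i}$ outside $\mathcal C$.

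Let $K$ be a component of $G-Z$ with at least two vertices. Consider the vertices of $H$ that come from graph edges within $K$ and lie in no edge of $\mathcal C$. Every graph edge within $K$ contributes such a vertex, and all of them avoid $B$. They form a connected set, because any two $h$-element subsets of $[2h-1]$ intersect. This set meets every $e_{u,i}\notin\mathcal C$ with $u\in K$. Since $B$ is balanced,

$$(2h-1)|K|-|\mathcal C|\le(2h-1)n/2.$$

Hence $|K|\le2n/3$, and Lemma 4.4 gives $|Z|\ge c_1n/p$. ∎

## 6 Conclusion & Outlook

For degree 2, generalised hypertree width locates the boundary of tractability but can overestimate the exponent by an unbounded factor. Submodular width improves on it by at most a factor of order $\sqrt{\log\mathrm{ghw}}$. This factor is attained, even for counting, on queries whose arity is of the same order.

Several questions remain. An algorithm that saves asymptotically more on some degree 2 class would have to beat submodular width by an unbounded factor, and we do not know whether this is possible. The factor $d$ in Theorem 5.2 comes from the difference between integral and fractional covers, so that theorem does not settle how fhw/subw depends on the degree. Its hypergraphs also have rank exponential in $d$, which leaves the joint dependence on rank and degree open. Finally, our examples show that the constant in Theorem 4.6 must grow at least like $\sqrt{\log h}$. It would be interesting to know whether this is the true order.

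## A Additional Details for Section 4

*Proof of Proposition 4.3.* Identify the cube with $\{-1,1\}^m$ and extend $\varphi$ to a multilinear polynomial with coefficients $\hat\varphi(S)$. By Parseval's identity,

$$\mathrm{Var}(\varphi)=\int_0^1\sum_{S\ne\emptyset}|S|\,\tau^{|S|-1}\hat\varphi(S)^2\,d\tau=\int_0^1\sum_{i}\mathbb E_x\big[\partial_i\varphi(x)\,\partial_i\varphi(\tau x)\big]\,d\tau.$$

Fix $x$ and $\tau<1$. Let $\xi\in\{-1,1\}^m$ have independent coordinates with means $\tau x_i$. The variables $\psi_i=(\xi_i-\tau x_i)/\sqrt{1-\tau^2}$ are orthonormal, and $\mathbb E[\varphi(\xi)\psi_i]=\sqrt{1-\tau^2}\,\partial_i\varphi(\tau x)$. Bessel's inequality gives

$$\sum_i\partial_i\varphi(\tau x)^2\le\frac{1}{1-\tau^2}.$$

The product $\partial_i\varphi(x)\,\partial_i\varphi(\tau x)$ does not depend on $x_i$. Its first factor is $\pm1$ if the cube edge at $x$ in direction $i$ has ends of different value, and 0 otherwise. We may therefore count each such edge twice at the end to which it is charged. By Cauchy–Schwarz, the integrand is at most $2\,\mathbb E\sqrt{s(x)}/\sqrt{1-\tau^2}$. Integrating gives $\mathrm{Var}(\varphi)\le\pi\,\mathbb E\sqrt{s(x)}$. ∎

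## B Additional Details for Section 5

*Proof of Theorem 5.1.* Let $s$ be the bound on $\rho(S)$ from Lemma 5.3, and put $t=\lceil(s+1)/\gamma\rceil$. For $K\subseteq V(H)$, let $\Gamma(K)$ be the set of vertices outside $K$ that share an edge with a vertex of $K$.

We prove the following by induction on $|K|$. If $K\neq\emptyset$ and $\rho(\Gamma(K))\le t$, then there is a rooted tree decomposition on $K\cup\Gamma(K)$ such that

- every edge that meets $K$ lies in a bag,
- the root bag contains $\Gamma(K)$, and
- every bag has cover number at most $t+s+1$.

The case $K=V(H)$ proves the theorem.

Let $F$ be a cover of $\Gamma(K)$ by at most $t$ edges, and let $S$ be given by Lemma 5.3. Let $S'$ be $S$ together with one vertex of $K$. The root bag is $\Gamma(K)\cup(S'\cap K)$, which has cover number at most $t+s+1$.

Let $K'$ be a component of the primal graph induced on $K\setminus S'$. Then $|K'|<|K|$, and $\Gamma(K')$ is contained in the root bag. Every vertex of $\Gamma(K')\setminus S'$ lies in $\Gamma(K)$ and in the component of $H-S$ that contains $K'$. It is thus covered by one of the at most $(1-\gamma)t$ edges of $F$ that meet this component. Hence

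$$\rho(\Gamma(K'))\le(1-\gamma)t+s+1\le t.$$

Apply the induction hypothesis to every such $K'$, and attach the resulting decompositions to the root. An edge that meets $K$ either meets some $K'$ or lies in the root bag. A vertex of the decomposition for $K'$ that also occurs elsewhere lies in $\Gamma(K')$, and hence in the root bag of that decomposition and in the new root bag. So the connectedness condition holds. ∎
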